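# Consensus optimization for distributed Kalman filtering without covariance exchange: sharp dimension bounds for separable quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu and Back reduce distributed Kalman filtering to two consensus optimization problems: one with $n$ unknowns for the estimate, and one with $n(n+1)/2$ unknowns for the covariance update. We ask what it costs to remove the second. We consider filters that solve one quadratic consensus problem exactly at each sample, with deterministic local Hessians and gains that depend on no other node's sensor. For an $n$-state delay line measured coordinate by coordinate, $n(n+1)/2$ unknowns reproduce the centralized filter. With one unknown fewer, the worst-case error exceeds the centralized one by any prescribed factor, for suitable process noise and sufficiently large networks. For the system matrix $aI_n$ with $0<a<1$ and arbitrary sensors, the least dimension that guarantees a factor $1+\varepsilon$ on networks of every size is $n[\ln(1/\varepsilon)/(4\mu(a))+O(1)]$, where $\mu$ is the Grötzsch ring function.

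## 1 Introduction

In distributed Kalman filtering (DKF), each estimator knows the model of its own sensor, yet is expected to approach the accuracy of centralized Kalman filtering (CKF), whose gain depends on all sensors. Consensus filters therefore usually exchange information matrices as well as data [2,3,4]. Lossless decompositions of CKF likewise use global model information [5,6].

Ryu and Back [1] organize both exchanges as optimization problems. They split the cost of the correction step into local terms, which gives a consensus problem with $n$ unknowns. Each local term contains the predicted covariance, and this matrix depends on every sensor. It is computed from the solution of a second consensus problem with $n(n+1)/2$ unknowns. The ADMM filter of [7] keeps both problems.

Other designs avoid the second problem by keeping the Hessian of each local cost local. The federated filter without reset runs separate Riccati recursions [8]. Rolling window tracking optimizes over several consecutive states with locally propagated priors [9]. The recent observer of [10], developed for partitioned states, replaces the Riccati recursion by a forgetting factor. These designs are generally suboptimal, but we know of no limit on what a better choice of local costs could achieve. The lower bounds of [11,12] count the rounds needed to solve a given problem. The quadratic bound of [13] concerns exact inversion of a sum of private matrices, which a consensus solver applies to a vector using only $n$ unknowns.

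We study such *separable* filters, with quadratic costs, deterministic designs and exact solvers, in the worst case over the sensors.

The first contribution is an exact threshold. For a delay line with diagonal sensor information, $n(n+1)/2$ unknowns reproduce CKF. With fewer, no constant factor can be guaranteed uniformly in the process noise and the network size. Thus, once the second problem of [1] is removed, the remaining problem must be as large as the removed one, at every sample. The lower bound allows time-varying and node-specific designs, and arbitrary nonlinear use of all past measurements in the linear terms. It needs exponentially many nodes in general, but only three if the costs are affine in the sensor precisions.

The second contribution concerns the system matrix $aI_n$, $0<a<1$. Here no fixed dimension recovers CKF on networks of every size. We determine the exact exponential rate at which the excess error decreases with the dimension, and give a filter that attains it.

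Averaging a polynomial within blocks of Boolean variables and restricting it to a quadratic curve is due to Minsky and Papert [14]; see [15] for symmetrization of rational approximations. The use of Zolotarev's functions to compress a half-line problem follows the optimal grids of [16]. We add the reduction from filtering error to a determinant, the plant on which this determinant oscillates maximally, and the matching filters.

Section 2 defines the filter class and Section 3 constructs two of its members. Section 4 proves the bounds, Section 5 illustrates them, and Section 6 lists open questions.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. Symmetric matrices are ordered by positive semidefiniteness. The $j$th component of $x$ is $x^{(j)}$.

## 2 Separable Filters and Their Connection to Consensus Optimization

The plant and its $N$ sensors are
$$x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},\qquad x_k\in\mathbb R^n. \tag{1}$$
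The vectors $x_0,w_k,v_{i,k}$ are independent, zero-mean and Gaussian, with positive definite covariances $P_0,Q,R_i$. The data $F,Q,P_0,N$ are public, while $(H_i,R_i)$ belongs to estimator $i$. We call the list of all sensors a *configuration*.

Let $H$ and $y_k$ stack the $H_i$ and $y_{i,k}$, and let $Y_k=(y_0,\dots,y_k)$. Put
$$\bar R=\operatorname{diag}\{R_i\},\qquad \Theta_i=H_i^\top R_i^{-1}H_i,\qquad \Theta=\textstyle\sum_i\Theta_i .$$
A configuration is *diagonal* if every $\Theta_i$ is diagonal.

**Assumption 1.** Only configurations with observable $(F,H)$ are considered.

CKF produces $\hat x_k=\mathbb E\{x_k\mid Y_k\}$, with error covariance $P_k=(P_{k|k-1}^{-1}+\Theta)^{-1}$. In [1], the network finds $\hat x_k$ by agreeing on the solution of
$$\min_{\xi\in\mathbb R^n}\ \sum_{i=1}^N\Big(\|R_i^{-1/2}(y_{i,k}-H_i\xi)\|^2+\tfrac1N\|P_{k|k-1}^{-1/2}(\xi-\hat x_{k|k-1})\|^2\Big). \tag{P.1}$$
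To compute $P_{k|k-1}$, it obtains $\Theta$ from
$$\min_{\theta\in\mathbb R^{n(n+1)/2}}\ \sum_{i=1}^N\|N\operatorname{vech}(\Theta_i)-\theta\|^2, \tag{P.2}$$
where vech lists the upper triangular entries. Solved exactly and started from the common prior, the two problems reproduce CKF. We remove (P.2) and, in exchange, allow (P.1) to be redesigned in any dimension.

**Definition 1.** In a *separable filter of dimension $d$*, estimator $i$ forms at time $k$ the cost
$$J_{i,k}(\xi)=\tfrac12\xi^\top A_{i,k}\xi-\xi^\top(B_{i,k}y_{i,k}+b_{i,k}),\qquad \xi\in\mathbb R^d .$$
It receives the minimizer $\xi_k^*$ of $\sum_iJ_{i,k}$ and outputs
$$\hat x_{i,k}=C_{i,k}\xi_k^*+D_{i,k}y_{i,k}+c_{i,k}.$$
The matrices $A_{i,k}=A_{i,k}^\top,B_{i,k},C_{i,k},D_{i,k}$ are arbitrary deterministic functions of $i$, $k$, $(H_i,R_i)$ and the public data, subject to $\sum_iA_{i,k}>0$. The offsets $b_{i,k},c_{i,k}$ are arbitrary measurable functions of $Y_{k-1}$ and of the whole configuration.

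The freedom in the offsets only strengthens the lower bounds. For example, every estimator may be handed the exact centralized prediction. We call a filter *implementable* if each local cost is strictly convex and the offsets use only public data, local data and earlier minimizers. Dual ascent on a connected undirected network can then solve its consensus problems.

**Remark 1.** The definition covers the federated filter without reset. It also covers the filter of [9] with a fixed set of nodes and exact minimization, where a window of $r$ states has $d=nr$.

Our lower bounds do not use the symmetry of $A_{i,k}$, and need only $\det\sum_iA_{i,k}>0$. They therefore also cover several problems of total dimension $d$ solved in succession, if earlier minimizers enter later linear terms linearly, with local coefficients. The combined system is then block triangular with positive definite diagonal blocks. What is excluded is using a network result to change a Hessian or a gain, which is the role of (P.2).

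Performance is measured by the actual error. Let $\Sigma_{i,k}=\mathbb E\{(x_k-\hat x_{i,k})(x_k-\hat x_{i,k})^\top\}$. The *loss* of a filter on a class of configurations is the supremum over that class of
$$\limsup_{k\to\infty}\ \max_i\ \|P_k^{-1/2}\Sigma_{i,k}P_k^{-1/2}\| .$$
The loss is at least one, and loss one means that centralized performance is recovered.

## 3 Two Separable Kalman Filters

The first filter is for the *delay line*
$$x_{k+1}^{(1)}=w_k^{(1)},\qquad x_{k+1}^{(s)}=x_k^{(s-1)}+w_k^{(s)}\quad(2\le s\le n),\qquad Q=\operatorname{diag}\{q_s\}. \tag{2}$$
Its $n(n+1)/2$ unknowns $\xi_{s,j}$, $1\le j\le s\le n$, stand for $x^{(j)}_{k-s+j}$. With $\xi_{s,0}=0$, and with measurements at negative times set to zero, take
$$J_{i,k}=\sum_{s=1}^n\sum_{j=1}^s\left[\frac{(\xi_{s,j}-\xi_{s,j-1})^2}{2Nq_j}+\frac{(\Theta_i)_{jj}}2\,\xi_{s,j}^2-(H_i^\top R_i^{-1}y_{i,k-s+j})^{(j)}\xi_{s,j}\right]. \tag{3}$$
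The output is $\hat x_{i,k}^{(s)}=\xi^*_{s,s}$. This filter is implementable.

The second filter is for $F=aI_n$ with $0<a<1$. We take $Q=I_n$, since the change of coordinates $x\mapsto Q^{-1/2}x$ preserves $F$ and the loss. With $\mathcal K$ the complete elliptic integral of the first kind as a function of the modulus, let
$$\mu=\mu(a)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-a^2})}{\mathcal K(a)} .$$
Let $Z_D$ be the infimum of $\sup_{[0,a]}|\mathcal R|\big/\inf_{[1/a,\infty]}|\mathcal R|$ over rational functions $\mathcal R$ of degree at most $D$.

**Lemma 1 (Zolotarev, Gonchar).** For $D\ge1$,
$$e^{-2\mu D}\le Z_D\le4e^{-2\mu D},\qquad \mu\ge\frac{\pi^2}{2\ln\big(4(1+a)/(1-a)\big)} .$$
Moreover, there are distinct $p_1,\dots,p_D\in(0,a)$ such that
$$\varphi(p)=\prod_{j=1}^D\frac{p-p_j}{1-p_jp}\qquad\text{satisfies}\qquad\max_{[0,a]}\varphi^2=Z_D<1 .$$

*Proof.* The map $p\mapsto(1-p)/(1+p)$ turns this into the classical problem for $[-1,-c]$ and $[c,1]$, where $c=(1-a)/(1+a)$. The bounds are in [17, Section 3], in particular (3.1) and Corollary 3.2, together with the identity $\mu(a)\mu(c)=\pi^2/2$. Zolotarev's extremal function [18] gives $p_j=(1-\delta_j)/(1+\delta_j)$, where $\delta_j=\operatorname{dn}\big((2j-1)\mathcal K(\kappa)/(2D),\kappa\big)$ and $\kappa=\sqrt{1-c^2}$. $\square$

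Fix $r\ge2$, take $p_1,\dots,p_{r-1}$ from Lemma 1 with $D=r-1$, and put $p_0=0$. The unknowns are $\xi_0,\dots,\xi_{r-1}\in\mathbb R^n$. They represent the correction to the state $t$ samples ago as $e_t=\sum_jp_j^t\xi_j$, with $0^0=1$.

**Algorithm 1 (exponential window, $d=nr$).** Start from $\hat x_{i,-1}=0$. At each time $k$:

1. Estimator $i$ forms
$$J_{i,k}=\frac12\sum_{t\ge0}\Big(\frac1N\|e_t-ae_{t+1}\|^2+e_t^\top\Theta_ie_t\Big)-e_0^\top H_i^\top R_i^{-1}(y_{i,k}-aH_i\hat x_{i,k-1}).$$
2. The network minimizes $\sum_iJ_{i,k}$.
3. Estimator $i$ sets $\hat x_{i,k}=a\hat x_{i,k-1}+\sum_j\xi_j^*$.

The infinite sum need not be evaluated. The $(j,l)$ block of $A_{i,k}$ is
$$\frac{N^{-1}(1-ap_j)(1-ap_l)I_n+\Theta_i}{1-p_jp_l}.$$
The sequences $(p_j^t)_{t\ge0}$ are linearly independent, so $A_{i,k}>0$ and the filter is implementable.

## 4 Dimension Analysis

Both lower bounds examine the response to the newest measurement. A small loss forces this response to be close to that of CKF (Lemma 2). Its characteristic polynomial, suitably averaged, has degree at most $d$ in the numbers of working sensors (Lemma 3). We then show that the response of CKF requires a large degree.

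Fix $k$ and a set $T\subset\{2,\dots,N\}$, and define
$$G=C_{1,k}\Big(\sum_iA_{i,k}\Big)^{-1}\sum_{i\in T}B_{i,k}H_i,\qquad W=P_k^{1/2}\Big(\sum_{i\in T}\Theta_i\Big)P_k^{1/2}.$$
The matrix $G$ is the weight that estimator 1 gives to the current measurements in $T$. The matrix $W$ is the corresponding normalized weight of CKF, and $0\le W\le I_n$.

**Lemma 2.** If $\Sigma_{1,k}\le\gamma P_k$, then
$$\|P_k^{-1/2}GP_k^{1/2}-W\|^2\le(\gamma-1)\|W-W^2\| .$$

The proof is in Appendix A.

Next choose $\ell$ disjoint *banks* of $M$ nodes each, none containing node 1. Node $i$ in bank $j$ has sensor $(z_i\mathsf H_j,\mathsf R_j)$, where $z_i\in\{0,1\}$ indicates whether it works. Every other node has $H_i=0$ and a fixed $R_i$. For $m\in\{0,\dots,M\}^\ell$, let $\mathcal Z_m$ be the set of patterns $z$ with exactly $m_j$ working sensors in bank $j$ for each $j$.

**Lemma 3.** For a separable filter of dimension $d$ and fixed $k$ and $T$, there is a real polynomial $\chi(m,\lambda)$ of total degree at most $d$ in $m$ and degree at most $n$ in $\lambda$ with the following property. Whenever the patterns in $\mathcal Z_m$ satisfy Assumption 1,
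$$\chi(m,\lambda)=\sum_{z\in\mathcal Z_m}\alpha_z\det(\lambda I_n-G(z)),$$
where the weights $\alpha_z>0$ do not depend on $\lambda$.

The proof is in Appendix B.

We now specify the hard delay line. For an integer $\beta\ge2$, put
$$u_s=(4s-2)n,\qquad q_s=\beta^{-u_s},\qquad M=\beta^{8n^2}.$$
There are $2n$ banks. Sensors in bank $s$ measure $x^{(s)}$ with noise variance $\beta^{-(2s-1)}$. Sensors in bank $n+s$ measure $x^{(s)}$ with noise variance $\beta^{u_s}$. Let $T$ be the union of the first $n$ banks.

We use the counts
$$m(t)=(\underbrace{t,\dots,t}_{n},\underbrace{t^2,\dots,t^2}_{n}),\qquad t=\beta^u,\quad u\in\{0,2,4,\dots,4n^2\}. \tag{4}$$
All these configurations are diagonal. They measure every coordinate, so Assumption 1 holds.

**Lemma 4.** Let $k\ge n$. For each $u$ in (4) there is a diagonal matrix $E(u)$ with entries in $\{0,1\}$ such that $\|W-E(u)\|\le2n/\beta$ on $\mathcal Z_{m(t)}$. As $u$ increases, the parity of $\nu(u)=\operatorname{tr}E(u)$ changes exactly $n(n+1)$ times.

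The proof is in Appendix C.

**Theorem 1.** Consider the delay line (2) with $n\ge2$, on diagonal configurations.

(a) For every $N$ and every diagonal $Q>0$, the implementable filter (3), of dimension $n(n+1)/2$, gives $\hat x_{i,k}=\hat x_k$ for all $k\ge n$.

(b) Let $\beta\ge16n$ be an integer, $q_s=\beta^{-u_s}$, and $N\ge1+2n\beta^{8n^2}$. Then every separable filter of dimension $d<n(n+1)/2$ has loss at least $\beta/(16n)$.

(c) For filters whose $A_{i,k}$ and $B_{i,k}$ are affine in $R_i^{-1}$ for fixed $H_i$, statement (b) holds for every $N\ge3$.

*Proof.* (a) Let $k\ge n$. For each $s$, the variables $x^{(j)}_{k-s+j}$, $1\le j\le s$, form a random walk started at zero with increment variances $q_j$. These walks are independent of one another and of all remaining components of $x_0,\dots,x_k$. Since each $\Theta_i$ is diagonal, the likelihood factors over the components.

Hence the sum of the costs (3) is, up to a constant, the negative logarithm of the posterior density of these walks. This density is Gaussian, so the minimizer is the conditional mean.

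(b) Put $\gamma=\beta/(16n)\ge1$ and $\eta=2n/\beta=1/(8\gamma)$. Fix $k\ge n$, and suppose that $\Sigma_{1,k}\le\gamma P_k$ for every pattern with counts (4).

By Lemma 4, each eigenvalue of $W$ is within $\eta$ of $0$ or $1$, so $\|W-W^2\|\le\eta$. Lemma 2 then gives
$$\|P_k^{-1/2}GP_k^{1/2}-E(u)\|\le\eta+\sqrt{(\gamma-1)\eta}\le\tfrac18+\tfrac1{\sqrt8}<\tfrac12 . \tag{5}$$
Every singular value of $\frac12I_n-E(u)$ equals $\frac12$. The segment from this matrix to $\frac12I_n-P_k^{-1/2}GP_k^{1/2}$ therefore consists of nonsingular matrices, and
$$\operatorname{sign}\det(\tfrac12I_n-G)=(-1)^{\nu(u)} . \tag{6}$$

By Lemma 3, $\chi(m(t),\frac12)$ has this same sign at $t=\beta^u$. It is a polynomial in $t$ of degree at most $2d$, and by Lemma 4 it changes sign at least $n(n+1)$ times. Thus $2d\ge n(n+1)$.

Consequently, if $d<n(n+1)/2$, then at every $k\ge n$ some pattern violates $\Sigma_{1,k}\le\gamma P_k$. There are finitely many patterns, so one of them does so infinitely often.

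(c) Replace the banks by two nodes with
$$H_2=H_3=I_n,\qquad R_2^{-1}=t\operatorname{diag}\{\beta^{2s-1}\},\qquad R_3^{-1}=t^2\operatorname{diag}\{\beta^{-u_s}\},$$
and take $T=\{2\}$. This leaves $P_k$ and $W$ unchanged, so (6) follows as before. The block determinant (B.1) at $\lambda=\frac12$ is now itself a polynomial in $t$ of degree at most $2d$, and it has the signs (6). The same count applies. $\square$

**Remark 2.** On diagonal configurations only $n$ unknowns of (P.2) are nonzero. The formulation of [1] thus needs $2n$ unknowns here, against $n(n+1)/2$ for a separable filter with any uniform guarantee.

The singularity of $F$ is not essential to (b) and (c). Inequality (5) is strict for finitely many configurations, and $\lim_kP_k$ is continuous in $F$. For large $k$ the argument therefore applies to every $F$ sufficiently close to the shift, including invertible ones.

We turn to $F=aI_n$, $Q=I_n$. In steady state, CKF decouples along the eigenvectors of $\Theta$. Parametrize an eigenvalue $\theta\ge0$ by $p\in(0,a]$ through the decreasing bijection
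$$\theta(p)=a(p+p^{-1})-1-a^2=\frac{(a-p)(1-ap)}p . \tag{7}$$
The limiting prior and posterior precisions $\rho,\omega$ are the positive solution of $1/\rho=1+a^2/\omega$ and $\omega=\rho+\theta$. Substitution gives
$$\rho=1-ap,\qquad \omega=a/p-a^2,\qquad \theta/\omega=1-p/a . \tag{8}$$
For a scalar square-summable sequence $e$, let
$$\mathcal E(e)=\sum_{t\ge0}\big[(e_t-ae_{t+1})^2+\theta e_t^2\big].$$

**Lemma 5.** Let $\tilde\omega$ be the minimum of $\mathcal E(e)$ over the sequences $e_t=\sum_{j=0}^{r-1}p_j^t\xi_j$ with $e_0=1$. Then
$$0\le\frac{\tilde\omega-\omega}{\rho}\le\frac{2Z_{r-1}}{1-Z_{r-1}} .$$

The proof is in Appendix D.

**Theorem 2.** Let $F=aI_n$ with $0<a<1$. Let $1+\varepsilon_N(d)$ be the infimum of the loss, on all configurations of $N$ sensors, over separable filters of dimension $d$.

(a) For every $N$ and $r\ge2$, Algorithm 1 has loss at most $1+4Z_{r-1}^2/(1-Z_{r-1}^2)$.

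(b) For every $d\ge1$,
$$\liminf_{N\to\infty}\varepsilon_N(d)\ge(1-a^2)^2e^{-2\mu}\,e^{-4\mu d/n}.$$

Hence, for $0<\varepsilon\le1$, the least dimension that allows loss at most $1+\varepsilon$ for every $N$ is
$$n\Big(\frac{\ln(1/\varepsilon)}{4\mu}+O(1)\Big),$$
where the $O(1)$ term is bounded in terms of $a$ alone.

*Proof.* (a) All estimators hold the same estimate, and the total cost decouples along the eigenvectors of $\Theta$. In a direction with eigenvalue $\theta$, first minimize with $e_0$ fixed. This leaves the quadratic term $\frac12\tilde\omega e_0^2$. With $g=1/\tilde\omega$, the error in that direction therefore obeys
$$\tilde x_k=(1-\theta g)(a\tilde x_{k-1}+w_{k-1})-g\,\bar v_k ,$$
where $w_{k-1}$ and $\bar v_k$ have variances $1$ and $\theta$. Noises in different directions are independent. Since $0\le\theta g\le1$, the error covariance converges to a matrix that is diagonal in this basis.

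Write the limiting variance as $(1+\varepsilon)/\omega$. Using $1/\rho=1+a^2/\omega$ and the identity
$$\frac{(1-\theta g)^2}\rho+\theta g^2=\frac1\omega+\frac{\theta\omega}\rho\Big(g-\frac1\omega\Big)^2,$$
the stationary variance equation becomes
$$\varepsilon\,\big[1-a^2(1-\theta g)^2\big]=\frac{\theta(\tilde\omega-\omega)^2}{\rho\,\tilde\omega^2}.$$

If $\theta=0$, then $\varepsilon=0$. Otherwise the bracket is at least $\theta g$. Put $\eta=(\tilde\omega-\omega)/\rho$, so that $\tilde\omega\ge\rho(1+\eta)$. Lemma 5 gives
$$\varepsilon\le\frac{(\tilde\omega-\omega)^2}{\rho\,\tilde\omega}\le\frac{\eta^2}{1+\eta}\le\frac{4Z_{r-1}^2}{1-Z_{r-1}^2}.$$

(b) Let $\varepsilon>\liminf_N\varepsilon_N(d)$. It suffices to prove the bound for $\varepsilon$. Put $\kappa=\sqrt\varepsilon/(1-a^2)$. We may assume $\kappa\le1$, since otherwise the bound holds.

For infinitely many $N$ there is a filter with loss below $1+\varepsilon$. For such an $N$, let $T$ be a single bank of $M=N-1$ nodes with $(\mathsf H_1,\mathsf R_1)=(I_n,\sqrt M I_n)$. With $m\ge1$ working sensors, $\Theta=(m/\sqrt M)I_n$. Let $p$ solve $\theta(p)=m/\sqrt M$, and set
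$$\lambda=1-\frac pa,\qquad \lambda'=1-\frac1{ap},\qquad \delta=\frac{\sqrt\varepsilon}2\le\frac{1-a^2}2 .$$

By (8), $P_k\to I_n/\omega$ and $W\to\lambda I_n$. Also $\|W-W^2\|\le\frac14$, the loss is strictly below $1+\varepsilon$, and there are finitely many patterns. Lemma 2 therefore gives a time $k$ at which
$$\|G(z)-\lambda I_n\|\le\delta\qquad\text{for all } z\in\mathcal Z_m,\ 1\le m\le M .$$

It follows that $|\det(\lambda I_n-G)|\le\delta^n$. Moreover, $\lambda-\lambda'=(1-p^2)/(ap)$, so $\lambda-\lambda'-\delta\ge(1-a^2)/(2p)$. Hence $\det(\lambda'I_n-G)$ has sign $(-1)^n$ and modulus at least $((1-a^2)/(2p))^n$. The weights in Lemma 3 are positive, so
$$|\chi(m,\lambda)|\le(\kappa p)^n|\chi(m,\lambda')|,\qquad \chi(m,\lambda')\ne0 . \tag{9}$$

Now regard $p$ as a variable and put
$$\psi(p)=p^d\,\chi\big(\sqrt M\,\theta(p),\,1-p/a\big).$$
This is a polynomial of degree at most $D=2d+n$. Because $\theta(1/p)=\theta(p)$, its reversal is
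$$\psi^\sharp(p):=p^D\psi(1/p)=p^{d+n}\chi\big(\sqrt M\,\theta(p),\,1-1/(ap)\big).$$
By (9), $\psi$ is nonzero, and $|\psi|\le\kappa^n|\psi^\sharp|$ at the $M$ points where $\theta(p)=m/\sqrt M$.

These points become dense in $[0,a]$ as $N\to\infty$. Normalize the coefficient vector of $\psi$ to unit length and pass to a convergent subsequence. The limit is a nonzero polynomial satisfying $|\psi|\le\kappa^n|\psi^\sharp|$ on all of $[0,a]$.

The rational function $\mathcal R=\psi/\psi^\sharp$ has degree at most $D$ and satisfies $\mathcal R(1/p)=1/\mathcal R(p)$. Thus $|\mathcal R|\le\kappa^n$ on $[0,a]$ and $|\mathcal R|\ge\kappa^{-n}$ on $[1/a,\infty]$. Lemma 1 gives
$$\kappa^{2n}\ge Z_D\ge e^{-2\mu(2d+n)},$$
which is (b).

For the last assertion, (b) gives the lower bound on the dimension. The upper bound follows from (a) with the least $r$ such that $4e^{-2\mu(r-1)}\le\sqrt\varepsilon/3$. $\square$

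## 5 Numerical Example

The following values are evaluations of the formulas above, not simulations.

First take the delay line with $n=2$ and $\beta=10$. This base is too small for the loss bound of Theorem 1, but it displays the oscillation. Recursion (C.1) gives $W=\operatorname{diag}\{W_1,W_2\}$ as follows.

| $u=\log_{10}t$ | 0 | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| $W_1$ | 0.00 | 0.09 | 0.83 | 0.09 | 0.00 | 0.00 | 0.00 | 0.00 | 0.00 |
| $W_2$ | 0.09 | 0.90 | 0.99 | 0.90 | 0.17 | 0.91 | 1.00 | 0.91 | 0.09 |
| sign of $\det(\frac12I_2-W)$ | + | − | + | − | + | − | − | − | + |

There are six sign changes. A separable problem with two unknowns, the size of (P.1), can follow at most four.

Next take $F=0.99I_n$. Lemma 1 gives $\mu\ge0.738$. By Theorem 2(a), Algorithm 1 has loss below $1.19$, $1.01$ and $1.0005$ for $d=3n$, $4n$ and $5n$, respectively. These guarantees hold for every $n$, every $N$ and all sensors.

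## 6 Conclusion

Among deterministic separable quadratic formulations, removing the covariance problem of [1] has a price that can be computed sharply. On the delay line with diagonal sensors, the dimension needed for a uniform guarantee is exactly $n(n+1)/2$. For $F=aI_n$ with $0<a<1$, the optimal worst-case excess error over all network sizes is of order $e^{-4\mu d/n}$.

The matching filters cover these two families only, and other plants may require more unknowns. It also remains open whether Theorem 1(b) holds with polynomially many nodes for non-affine designs, and what randomized designs can achieve.

## Appendices

### A Proof of Lemma 2

By Definition 1, $\hat x_{1,k}$ equals $\Gamma y_k$ plus a function of $Y_{k-1}$. For $i\ne1$, the $i$th block column of $\Gamma$ is $C_{1,k}(\sum_jA_{j,k})^{-1}B_{i,k}$. The estimate $\hat x_k$ has the same form, with gain $K=P_kH^\top\bar R^{-1}$.

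The innovation $y_k-H\hat x_{k|k-1}$ has mean zero and covariance $S=HP_{k|k-1}H^\top+\bar R$, and is independent of $Y_{k-1}$. The error $x_k-\hat x_k$ is independent of $Y_k$. Therefore
$$\Sigma_{1,k}\ge P_k+(\Gamma-K)S(\Gamma-K)^\top,$$
and so $\|P_k^{-1/2}(\Gamma-K)S^{1/2}\|^2\le\gamma-1$.

Let $H_T$ be $H$ with the blocks outside $T$ set to zero, and let $\Theta_T=\sum_{i\in T}\Theta_i$. Then $\Gamma H_T=G$ and $KH_T=P_k\Theta_T$, so
$$P_k^{-1/2}GP_k^{1/2}-W=\big[P_k^{-1/2}(\Gamma-K)S^{1/2}\big]\big[S^{-1/2}H_TP_k^{1/2}\big].$$
From $S^{-1}=\bar R^{-1}-\bar R^{-1}HP_kH^\top\bar R^{-1}$ we get $H_T^\top S^{-1}H_T=\Theta_T-\Theta_TP_k\Theta_T$. The squared norm of the second factor is thus $\|W-W^2\|$. $\square$

### B Proof of Lemma 3

Put $A(z)=\sum_iA_{i,k}$ and $B(z)=\sum_{i\in T}B_{i,k}H_i$. Each summand depends on at most one bit $z_i$, so both matrices are affine in $z$. The matrix $C_{1,k}$ does not depend on $z$. Consider
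$$\det\begin{bmatrix}A(z)&B(z)\\ C_{1,k}&\lambda I_n\end{bmatrix}. \tag{B.1}$$
Only the first $d$ rows involve $z$, and only the last $n$ involve $\lambda$. So (B.1) has degree at most $d$ in $z$ and at most $n$ in $\lambda$. For admissible $z$, it equals $\det A(z)\det(\lambda I_n-G(z))$.

Use $z_i^2=z_i$ to make (B.1) multilinear in $z$. A monomial containing $d_j$ distinct variables from bank $j$ has average over $\mathcal Z_m$ equal to
$$\prod_{j=1}^\ell\frac{m_j(m_j-1)\cdots(m_j-d_j+1)}{M(M-1)\cdots(M-d_j+1)} .$$
This is a polynomial in $m$ of degree $\sum_jd_j\le d$. Let $\chi$ be the average of (B.1) over $\mathcal Z_m$. The weights are $\alpha_z=\det A(z)/|\mathcal Z_m|>0$. $\square$

### C Proof of Lemma 4

For $k\ge n$, the components of $x_k$ belong to independent scalar random walks, as in the proof of Theorem 1(a). Scalar filtering along each walk gives $P_k=\operatorname{diag}\{1/\omega_s\}$ and $W=\operatorname{diag}\{W_s\}$, where
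$$\frac1{\rho_s}=q_s+\frac1{\omega_{s-1}},\qquad \omega_s=\rho_s+\beta^{2s-1}t+\beta^{-u_s}t^2,\qquad W_s=\frac{\beta^{2s-1}t}{\omega_s}, \tag{C.1}$$
and $1/\omega_0=0$.

Put $\sigma_s=\rho_s/t+\beta^{u-u_s}$, so that $\omega_s/t=\sigma_s+\beta^{2s-1}$. Put $\Delta_s=\min_{j\le s}|u-u_j|$, which is an even integer. We claim that
$$\beta^{\Delta_s}/s\le\sigma_s\le2s\,\beta^{\max\{\Delta_s,\,2s-2\}} . \tag{C.2}$$

For $s=1$, this follows from $\sigma_1=\beta^{u_1-u}+\beta^{u-u_1}$. For $s\ge2$, we have $t/\rho_s=\beta^{u-u_s}+t/\omega_{s-1}$, and the induction hypothesis gives
$$\frac{\beta^{\Delta_{s-1}}}{s-1}\le\frac{\omega_{s-1}}t\le(2s-1)\beta^{\max\{\Delta_{s-1},\,2s-3\}} .$$

If $u\ge u_s$, then $\Delta_s=u-u_s$ and $\rho_s/t\le1$. Hence $\beta^{\Delta_s}\le\sigma_s\le2\beta^{\Delta_s}$.

If $u<u_s$, then $\Delta_s=\min\{u_s-u,\Delta_{s-1}\}$. Hence $t/\rho_s\le s\beta^{-\Delta_s}$, which gives the lower bound. Also
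$$\rho_s/t\le\min\{\beta^{u_s-u},\ \omega_{s-1}/t\}\le(2s-1)\beta^{\max\{\Delta_s,\,2s-3\}},$$
and adding $\beta^{u-u_s}\le1$ gives the upper bound. This proves (C.2).

Set $E(u)_{ss}=1$ if $\Delta_s\le2s-2$. In that case $1-W_s\le\sigma_s/\beta^{2s-1}\le2s/\beta$. Otherwise set $E(u)_{ss}=0$. Then $\Delta_s\ge2s$, and $W_s\le\beta^{2s-1}/\sigma_s\le s/\beta$. Thus $\|W-E(u)\|\le2n/\beta$.

It remains to count. The intervals $[u_j-2n,u_j+2n]$, $1\le j\le n$, cover $[0,4n^2]$ and meet only at endpoints. Write $u=u_j\pm2l$ with $0\le l\le n$. For $s<j$ we have $\Delta_s\ge2n>2s-2$, while for $s\ge j$ we have $\Delta_s=2l$. Therefore
$$\nu(u)=n-\max\{j-1,\,l\}.$$
Across the $j$th interval, $\nu$ rises from $0$ to $n-j+1$ and returns to $0$, changing by at most one at each step. The total number of parity changes is $\sum_{j=1}^n2(n-j+1)=n(n+1)$. $\square$

### D Proof of Lemma 5

Let $e^*_t=p^t$, and let $\mathcal E(\cdot,\cdot)$ denote the bilinear form of $\mathcal E$. For square-summable $h$, (7) and (8) give
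$$\mathcal E(e^*,h)=(1-ap+\theta)h_0+\sum_{t\ge1}p^{t-1}\big[(1-ap)(p-a)+\theta p\big]h_t=\omega h_0 .$$
Hence $\mathcal E(e)=\omega+\mathcal E(e^*-e)$ whenever $e_0=1$. In particular, $\tilde\omega\ge\omega$. If $p$ is one of the $p_j$, then $e^*$ is admissible and we are done.

Otherwise let $\Phi(\zeta)=\zeta\varphi(\zeta)$, with $\varphi$ from Lemma 1 for $D=r-1$, and define
$$V(\zeta)=\frac{(1-p^2)\Phi(p)}{1-\Phi(p)^2}\cdot\frac{\Phi(\zeta)-\Phi(p)}{\zeta-p},\qquad U(\zeta)=\frac{1-\zeta V(\zeta)}{1-p\zeta}.$$
Since $\Phi(1/p)=1/\Phi(p)$, we have $V(1/p)=p$, so $U$ has no pole at $1/p$. Its only possible poles are simple poles at $1/p_1,\dots,1/p_{r-1}$, and it is bounded at infinity.

Thus $U$ is a linear combination of the functions $1/(1-p_j\zeta)$, $0\le j<r$. Since $U(0)=1$, its Taylor coefficients $e_t$ form an admissible sequence.

The sequence $e^*-e$ has generating function $\zeta V(\zeta)/(1-p\zeta)$ and vanishes at $t=0$. On the unit circle, (7) gives $|1-a\zeta|^2+\theta=(a/p)|1-p\zeta|^2$. By Parseval's identity, $\mathcal E(e^*-e)$ is therefore $a/p$ times the mean of $|V|^2$ over the circle.

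Since $|\Phi|=1$ on the circle, Poisson's formula shows that the mean of $|\Phi(\zeta)-\Phi(p)|^2/|\zeta-p|^2$ is $(1-\Phi(p)^2)/(1-p^2)$. Consequently,
$$\tilde\omega-\omega\le\frac ap\cdot\frac{(1-p^2)\,p^2\varphi(p)^2}{1-p^2\varphi(p)^2}\le(1-p^2)\frac{Z_{r-1}}{1-Z_{r-1}} .$$
Finally, $1-p^2\le2(1-ap)=2\rho$. $\square$

## References

[1] K. Ryu and J. Back. Consensus optimization approach for distributed Kalman filtering: performance recovery of centralized filtering with proofs. arXiv:2208.09328, 2022.

[2] R. Olfati-Saber. Distributed Kalman filtering for sensor networks. *IEEE Conf. Decision and Control*, 2007.

[3] G. Battistelli, L. Chisci, G. Mugnai, A. Farina and A. Graziano. Consensus-based linear and nonlinear filtering. *IEEE Trans. Automatic Control*, 60, 2015.

[4] J. Qian, P. Duan, Z. Duan, G. Chen and L. Shi. Consensus-based distributed filtering with fusion step analysis. arXiv:2112.06395, 2021.

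[5] D. Marelli, T. Sui and M. Fu. Distributed Kalman estimation with decoupled local filters. arXiv:2009.05799, 2020.

[6] J. Yan, X. Yang, Y. Mo and K. You. A distributed implementation of steady-state Kalman filter. arXiv:2101.10689, 2021.

[7] M. Iqbal, K. Kumar and S. Särkkä. Communication-efficient distributed Kalman filtering using ADMM. arXiv:2501.13003, 2025.

[8] N. A. Carlson. Federated square root filter for decentralized parallel processes. *IEEE Trans. Aerospace and Electronic Systems*, 26, 1990.

[9] O. Shorinwa, J. Yu, T. Halsted, A. Koufos and M. Schwager. Distributed multi-target tracking for autonomous vehicle fleets. arXiv:2004.05965, 2020.

[10] N. De Carli, N. Bastianello and D. V. Dimarogonas. ADMM-based distributed Kalman-like observer with applications to cooperative localization. arXiv:2604.21608, 2026.

[11] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

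[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

[13] Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM*, 40, 1993.

[14] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[15] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Computing*, 42, 2013.

[16] D. Ingerman, V. Druskin and L. Knizhnerman. Optimal finite difference grids and rational approximations of the square root I. Elliptic problems. *Comm. Pure Appl. Math.*, 53, 2000.

[17] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494, 2016.

[18] N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. American Mathematical Society, 1990.
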